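# How fast can ensembles stop being effective?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles tend to help most at the interpolation threshold, and less as their members grow beyond it. Theisen et al. linked this decline empirically to the *disagreement-error ratio* (DER) falling below one, and asked for a formal account. We give one for bagging that applies to every learning algorithm, by measuring a model's size by its description length. At the resulting threshold, and under a mild condition on the learning curve, the DER is asymptotically at least one. On a fixed distribution the vote is then Bayes optimal. Past the threshold, under random label noise, we determine how far the DER can fall. When each bag holds at most half of the data, we find the least possible DER at every size: it drops like a square root and then decays exponentially. For larger bags, we show that the same curve is exact near the threshold but can be beaten far from it, and we find the sharp constant. We also obtain the least possible ensemble improvement near the threshold. As an application, bagging turns the tempered overfitting of shortest-program interpolators into benign overfitting.

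## 1 Introduction

Since Breiman introduced bagging, its benefit has been attributed to the instability of the base learner [Bre96]. Theisen, Kim, Yang, Hodgkinson and Mahoney [TKY+23] made this quantitative for classification. They bounded the *ensemble improvement rate* (EIR) of a competent ensemble by linear functions of the DER. For two classes their bounds read $\max\{0,\mathrm{DER}-1\}\le \mathrm{EIR}\le \mathrm{DER}$.

Their experiments go further than their theory. For bagged random feature classifiers, both quantities peak at the interpolation threshold, and the DER then falls below one. The bounds take the DER as given, so they cannot explain this, and they guarantee no improvement once $\mathrm{DER}\le1$. The authors ask whether information about the model can refine the bounds, and whether the link with interpolation can be formalized. Any such refinement is limited by the answer to the following question.

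> **How ineffective can bagging be for interpolating models of a given size?**

**Lower bounds.** In Section 3 we measure size by description length, so that the interpolation threshold becomes the entropy of the training labels. We prove (in Theorem 1) that a DER below one requires size in excess of this threshold, for noisy and noiseless problems alike. We then prove (in Theorem 2) a sharp version under label noise of rate $\eta$. Suppose that each bag holds at most half of the data, and that each member uses $R$ nats per example. ***Then the least possible DER is exactly***
$$
\frac{2g(1-g)}{\eta+(1-2\eta)g},\qquad\text{where } g\le\eta \text{ solves }\ \eta\log\frac1g+(1-\eta)\log\frac1{1-g}=R .
$$
Near the threshold we also find the least possible EIR. It is positive even when $\mathrm{DER}<1$.

**Matching examples.** In Section 4 we describe learners that attain these bounds. ***We show 1) that one half is the largest bag fraction for which the formula holds at every size, and 2) that for learners that use their size efficiently, the DER and EIR both peak exactly at the threshold.***

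All proofs are in Appendix A. Appendix B shows that the independence assumption behind Theorem 1 cannot be dropped.

## 2 Background and preliminaries

### 2.1 Setup

A *task* $\theta$ assigns to each input $x$ a distribution $\theta(\cdot\mid x)$ on $K$ labels. The task is drawn from a prior $\Pi$, and the inputs are drawn independently of it from a fixed non-atomic distribution. Given $\theta$, the examples $Z_i=(X_i,Y_i)$ are i.i.d. A point-mass prior gives the usual setting of one fixed distribution. Logarithms are natural, $H(u)$ is the binary entropy, and $\mathrm{kl}$ is the binary relative entropy.

**Definition 1 (Learner and size).** A *learner* receives a sample $T$ of $m$ examples and an independent seed $\omega$, and computes a finite string $\sigma$. The model $M=(\sigma,\omega)$ determines a classifier $h$. The learner *interpolates* if $h$ fits $T$ almost surely. Its *size* is the conditional entropy $b=H(\sigma\mid\omega)$.

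The seed is free of charge, and may hold random features or an initialization. A model with $N$ trained weights of $q$ bits each has $b\le Nq\log2$.

The training set is $S=(Z_1,\dots,Z_n)$. Each member of the *bagged ensemble* has its own seed and is trained on $m$ examples drawn from $S$ without replacement. We write $p=m/n$. In asymptotic statements, $n\to\infty$ and $p\in(0,1)$ is the limit of $m/n$. We include a random ordering of the bag in the seed, so that the law of $h$ is a symmetric function of $T$.

The *vote shares* are $V(y\mid x)=\mathbb P(h(x)=y\mid S)$, and the majority vote $h_{\rm MV}$ predicts a label of largest share. For a fresh example $(X,Y)$ and independently drawn members $h,h'$, put
$$
L=\mathbb P(h(X)\ne Y),\qquad D=\mathbb P(h(X)\ne h'(X)),\qquad L_{\rm MV}=\mathbb P(h_{\rm MV}(X)\ne Y).
$$
These probabilities include the draw of $\theta$ and $S$. As in [TKY+23], $\mathrm{DER}=D/L$ and $\mathrm{EIR}=1-L_{\rm MV}/L$ when $L>0$.

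**Definition 2 (Threshold and excess size).** The *interpolation threshold* is $H_m=H(Y_1,\dots,Y_m\mid X_1,\dots,X_m)$. The *excess size* of an interpolating learner is $J=b-H_m$.

The following proposition, whose proof uses standard coding arguments, justifies these names.

**Proposition 1.** *Every interpolating learner satisfies $J=I(M;X_1,\dots,X_m)\ge0$. For fixed $K$ and every prior, some interpolating learner has $J=O(\log m)$.*

Thus the excess size is the information that the model holds about where its training inputs are.

### 2.2 Prior work

**Ensembling theory.** The bounds of [MLIS20, TKY+23, KHTM24] control $L_{\rm MV}$ in terms of $L$ and $D$, but do not say how large $D$ must be. The approximate equality $D\approx L$ was observed in [NB20] and derived from a calibration assumption in [JNBK22]. Exact formulas for bagged interpolators are known in particular models, such as least squares [PDK23, WS23].

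**The size of interpolators.** The closest work is that of Manoj and Srebro [MS23]. They bound the test error of a single interpolator by its description length, and show that the shortest interpolating program has limiting error $2\eta(1-\eta)$ under label noise. This was extended to binary-weight networks in [HHV+24]. We use two ideas from [MS23]: interpolation by random hash functions, and the observation that an interpolator reveals membership in its sample.

Nikolaou [Nik26] shows that all interpolators store the same information about the labels, so that this quantity cannot distinguish stable from unstable ones. We show that the information stored about the *inputs* does constrain stability. To our knowledge, no earlier result bounds the DER or EIR of a bagged ensemble from below in terms of size. The added difficulty is that the members share their data and may repeat each other's mistakes.

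**Other related studies.** Arguments based on mutual information with the sample go back to [RZ16, XR17]. The exponent in the tail of Theorem 2 matches the space bound for approximate membership testers [CFG+78], and one of our constructions modifies the fingerprint tester of that paper.

## 3 Size, disagreement, and ensemble improvement

### 3.1 At the threshold, disagreement is at least the error

Let $P_T(\cdot\mid x)$ be the posterior predictive distribution given a sample $T$. Let $\bar P$ be its average over the bags of $S$, known as the bagged posterior predictive [Büh14]. The log-loss of the posterior predictive after $j$ examples is $\ell_j=H_{j+1}-H_j$, which is nonincreasing in $j$. We write $\|F\|^2=\mathbb E_X\sum_yF(y\mid X)^2$.

**Theorem 1.** *Let $1\le r\le(1-p)m/2$ be an integer, and put*
$$
\varepsilon=\frac Jr+\ell_{m-r}-\ell_{m+r},\qquad \tau=e^{-(1-p)m/8}.
$$
*For every prior and every interpolating learner,*
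$$
\mathrm{DER}\ \ge\ 1-\sqrt{2\varepsilon/L}-\tau
\qquad\text{and}\qquad
\mathbb E\|V-\bar P\|^2\le5\sqrt\varepsilon+2\tau .
$$

The prior may vary with $n$, as in high-dimensional teacher-student problems. Suppose that $J=o(m)$, and that the learning curve $t\mapsto\ell_{\lfloor tm\rfloor}$ has a limit that is continuous at $t=1$. Letting $r/m\to0$ slowly gives $\varepsilon\to0$. Hence $\liminf\mathrm{DER}\ge1$ whenever $L$ stays bounded away from zero, and all learners at the threshold have asymptotically the same vote shares.

**Corollary 1.** *Fix a distribution with Bayes error $L^*>0$. If $J=o(m)$, then*
$$
L_{\rm MV}\to L^*,\qquad \mathrm{DER}\to1,\qquad \mathrm{EIR}\to1-\frac{L^*}{1-\|\theta\|^2}.
$$

### 3.2 Past the threshold, disagreement has a sharp lower bound

We now fix the *label noise model*. Labels lie in $\{0,1\}$, and $Y$ equals a fixed function $f(X)$, flipped independently with probability $\eta\in(0,1/2)$. The threshold is $H_m=mH(\eta)$. Define
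$$
C(g)=\eta\log\frac1g+(1-\eta)\log\frac1{1-g},\qquad L_g=\eta+(1-2\eta)g,
$$
$$
\mathrm{der}(g)=\frac{2g(1-g)}{L_g},\qquad \mathrm{eir}(g)=\frac{(1-2\eta)g}{L_g}.
$$
The last two are the DER and EIR of an ensemble whose members deviate from $f$ independently with probability $g<1/2$. Both increase on $(0,\eta]$, and $\mathrm{der}(\eta)=1$. For $R\ge H(\eta)$, let $g(R)$ be the solution of $C(g)=R$ in $(0,\eta]$.

A sequence of learners has *rate* $R$ if $\limsup b/m\le R$. Let $\mathrm{DER}_{\min}(R,p)$ be the infimum of $\liminf \mathrm{DER}$ over all interpolating sequences of rate $R$, and define $\mathrm{EIR}_{\min}(R,p)$ in the same way. Finally, put
$$
\Lambda(s)=\int_0^1\log(1-st)\,dt,\qquad \gamma(p)=\min_{0\le s\le1}(1-ps)\,e^{-\Lambda(s)} .
$$
Our central result is the following.

**Theorem 2.** *In the label noise model, let $0<p<1$ and $R\ge H(\eta)$.*

**(a)** *If $p\le1/2$, then $\mathrm{DER}_{\min}(R,p)=\mathrm{der}(g(R))$. If $p>1/2$, then*
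$$
2(1-p)\,\mathrm{der}(g(R))\le \mathrm{DER}_{\min}(R,p)\le\mathrm{der}(g(R)).
$$

**(b)** *There is $R_0=R_0(\eta,p)>H(\eta)$ such that, for $R\le R_0$,*
$$
\mathrm{DER}_{\min}(R,p)=\mathrm{der}(g(R)),\qquad \mathrm{EIR}_{\min}(R,p)=\mathrm{eir}(g(R)).
$$

**(c)** *For all $R$,*
$$
\mathrm{DER}_{\min}(R,p)\ \ge\ \gamma(p)\,\frac2\eta\,e^{-R/\eta},
$$
*and the ratio of the two sides tends to one as $R\to\infty$. Moreover, $\gamma(p)=1$ for $p\le1/2$, and $\gamma(p)<1$ for $p>1/2$.*

The theorem describes two regimes.

- **Just past the threshold.** With $\Delta=R-H(\eta)\downarrow 0$, we have $1-\mathrm{DER}_{\min}\sim(1-2\eta)\sqrt{\Delta/(2\eta(1-\eta))}$. The DER can therefore fall with infinite slope, and the square root in the first bound of Theorem 1 cannot be improved.
- **Far past the threshold.** Each halving of the DER costs one more bit per noisy label. Since $\mathrm{der}(g(R))\sim(2/\eta)e^{-R/\eta}$, the formula in (a) holds at every rate if and only if $p\le1/2$.

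**Remark 1 (The bootstrap).** Given its number $m$ of distinct examples, a bootstrap sample is a bag in our sense, with the multiplicities placed in the seed. As $D$ is concave in $V$ and $L$ is linear, our lower bounds on the DER extend to the bootstrap with $p=1-1/e$, provided the size bound holds for each $m$. In this case $\gamma(p)\approx0.90$.

## 4 Ensemble improvement peaks at the threshold

**The extremal learners.** The first learner uses its seed to list random functions that deviate from $f$ with probability $g$. It stores the index of the first one that fits its bag. Its rate is $C(g)$, and it attains the curves in Theorem 2(a) and (b). The table gives its limiting behavior for $\eta=0.1$.

| Size relative to the threshold | 1 | 1.06 | 1.44 | 2.13 |
|---|---|---|---|---|
| DER | 1 | 0.68 | 0.18 | 0.020 |
| EIR | 0.44 | 0.29 | 0.074 | 0.008 |

Taking $g$ slightly above $1/2$ gives a negative EIR at a rate slightly above $\log 2$. So the restriction on $R$ in part (b) is needed.

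The second learner cuts the input space into bins and marks a random superset of those that contain a flipped label. This is a less economical way to limit deviations from $f$, but it makes overlapping bags deviate in the same places. At large rates, the exchange is worthwhile exactly when $p>1/2$.

**Both sides of the threshold.** For $0<R<H(\eta)$, let $\delta\in(0,\eta)$ solve $H(\delta)=H(\eta)-R$, and set $g(R)=(\eta-\delta)/(1-2\delta)$. Call a sequence of rate $R$ *efficient* in either of two cases:

- $R<H(\eta)$, and its expected training error tends to $\delta$;
- $R\ge H(\eta)$, it interpolates, and $L\to L_{g(R)}$.

**Theorem 3.** *Efficient sequences exist at every rate $R>0$. They have the least possible limiting training error in the first case, and the least possible limiting test error among interpolating sequences in the second. Every efficient sequence satisfies*
$$
\mathrm{DER}\to\mathrm{der}(g(R)),\qquad \mathrm{EIR}\to\mathrm{eir}(g(R)).
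$$
*Both limits increase strictly for $R<H(\eta)$ and decrease strictly for $R>H(\eta)$.*

A peak at the threshold is what [TKY+23] report for bagged random features. Here it arises with no assumption on the architecture.

**Shortest programs.** Let the inputs be uniformly random infinite bit strings, and let $f$ be a program of length $|f|$. Consider the learner that returns the shortest interpolating program in a prefix-free universal language. Its error tends to $2\eta(1-\eta)$ [MS23, Theorem 2.2].

**Corollary 2.** *The bagged vote of shortest interpolating programs satisfies*
$$
L_{\rm MV}\le\eta+O\!\left(\frac{|f|+\log m}{(1-2\eta)(1-p)m}\right).
$$
*If $p>1/2$, the vote also fits all $n$ training examples, so it overfits benignly.*

## 5 Discussion and conclusion

When size is measured in bits, the value $\mathrm{DER}=1$ singled out in [TKY+23] is forced at the interpolation threshold of a fixed noisy distribution. Theorem 2 shows how much of the benefit of bagging must survive beyond that point. The guarantee fades exponentially, and our examples show that no argument based on size alone can do better.

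Two cases remain open. For $p>1/2$ and intermediate rates, part (a) leaves a gap of a factor $2(1-p)$, and we have determined the least EIR only near the threshold. The results also do not extend to counts of real parameters. A learner that stores the exact positions of its roughly $\eta m$ flipped examples, and otherwise follows $f$, has $\mathrm{DER}=0$. Explaining the disagreement of very large networks will therefore require properties of their training algorithms.

## A Proofs of the main results

The input distribution is non-atomic, so some measurable function of $X$ is uniform on $[0,1)$. Intervals and bins below refer to this coordinate. Throughout, $r$ and $\tau$ are as in Theorem 1.

### A.1 Proof of Proposition 1

We first construct a learner that will be used several times.

**Lemma 1 (Random code).** *Let $\Pi'$ be any prior. Let $\Pi'(T)$ be the probability it gives to the labels of $T$ given the inputs, and suppose $\Gamma=\mathbb E\log(1/\Pi'(T))<\infty$. Then some interpolating learner has $b\le\Gamma+\log(2+\Gamma)+O(1)$. If $\Pi'$ is a single task $\theta'$, then $\mathbb P(h(x)=y\mid T)=\theta'(y\mid x)$ outside the dyadic intervals of length $2^{-m}$ that contain inputs of $T$.*

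*Proof.* For each $k,i\ge1$, the seed holds an independent task $\theta_{k,i}\sim\Pi'$ and an independent uniform variable for each dyadic interval of length $2^{-k}$. Let $h_{k,i}(x)$ be the quantile of $\theta_{k,i}(\cdot\mid x)$ at the variable of the interval containing $x$. The learner takes the least $k\ge m$ that puts its inputs in distinct intervals, and then the least $i$ for which $h_{k,i}$ fits $T$. It stores $(k,i)$.

Since $\mathbb P(k>m+j)\le m^22^{-m-j}$, the entropy of $k$ is $O(1)$. Given $T$, the index $i$ is geometric with mean $1/\Pi'(T)$, so $\mathbb E\log i\le\Gamma$. As in [LE18], compare the law of $i$ with the law proportional to $i^{-1-u}$, where $u=1/(1+\Gamma)$. This bounds the entropy of $i$ by
$$
(1+u)\Gamma+\log(1+1/u)\le\Gamma+1+\log(2+\Gamma). \tag{1}
$$
The last claim holds because the choice of $(k,i)$ does not use the variables of unoccupied intervals. ∎

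*Proof of Proposition 1.* Write $X^m$ and $Y^m$ for the inputs and labels of $T$. We have $b=I(\sigma;X^m\mid\omega)+H(\sigma\mid X^m,\omega)$. The first term equals $I(M;X^m)$, because the seed is independent of the data. Given $(X^m,\omega)$, the variables $\sigma$ and $Y^m$ determine each other, so the second term is $H_m$. For the second claim, apply Lemma 1 with $\Pi'=\Pi$, for which $\Gamma=H_m\le m\log K$. ∎

### A.2 Proof of Theorem 1

Our first lemma describes the effect of shared data. Let $\Omega$ be the number of examples common to two independent bags.

**Lemma 2 (Overlap).** *Let $F$ be a bounded symmetric function of $m$ examples with values in a Hilbert space, and let $\bar F$ be its average over the bags of $S$. Put*
$$
c_j=\mathbb E\big\|\mathbb E[F(Z_1,\dots,Z_m)\mid\theta,Z_1,\dots,Z_j]\big\|^2 .
$$
*Then $c_j$ is nondecreasing and convex in $j$. If $T$ and $T'$ share exactly $j$ examples, then $\mathbb E\langle F(T),F(T')\rangle=c_j$, and hence $\mathbb E\|\bar F\|^2=\mathbb E c_\Omega$. Finally, $\mathbb P(\Omega>m-r)\le\tau$, and $\Omega/m\to p$ in probability.*

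*Proof.* The Hoeffding decomposition [Hoe48], applied given $\theta$, yields $c_j=\sum_k\binom jk w_k$ with $w_k\ge0$. Each $\binom jk$ is nondecreasing and convex in $j$. Given $\theta$ and the shared examples, $F(T)$ and $F(T')$ are independent with the same mean, which gives the two identities. The variable $m-\Omega$ is hypergeometric with mean $(1-p)m$. The last claims follow from Chernoff's bound, which holds for sampling without replacement [Hoe63]. ∎

The next lemma shows that a model near the threshold cannot tell a training input from a fresh one, even with the help of a second sample. Let $T=(T_0,U)$ and $T'=(T_0,U')$, where $T_0,U,U'$ are disjoint groups of $m-r$, $r$ and $r$ examples. Let $M$ be trained on $T$.

**Lemma 3.** *For some fixed index $i$ of an example in $U$, the relative entropy of the law of $(M,T',X_i)$ from that of $(M,T',X)$, with $X$ fresh, is at most $\varepsilon$.*

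*Proof.* The inputs $X_U$ of $U$ are i.i.d. and independent of $T'$. So the relative entropy in question is $I(M;X_i\mid T')$, and
$$
\sum_{i}I(M;X_i\mid T')\le I(M;X_U\mid T')=I(M;X_U\mid T_0)+I(U';X_U\mid M,T_0).
$$
The labels of $T_0$ are determined by $M$ and the inputs $X_{T_0}$. Hence the first term equals $I(M,X_{T_0};X_U)=I(M;X_U\mid X_{T_0})$, which is at most $J$ by Proposition 1.

Since $M$ is a function of $T$ and an independent seed, the second term is at most
$$
I(U';U,M\mid T_0)=I(U';U\mid T_0)=(H_m-H_{m-r})-(H_{m+r}-H_m)\le r(\ell_{m-r}-\ell_{m+r}).
$$
The $r$ summands thus total at most $r\varepsilon$. ∎

*Proof of Theorem 1.* Train $h'$ on $T'$ with a new seed, and consider the event $h(x)\ne h'(x)$. At $x=X_i$ we have $h(X_i)=Y_i$, and $Z_i$ is a fresh example for $h'$, so the event has probability $L$. Let $D'$ be its probability at a fresh input. Lemma 3 and data processing give $\mathrm{kl}(L\|D')\le\varepsilon$. When $D'\le L$ we have $\mathrm{kl}(L\|D')\ge(L-D')^2/(2L)$, so in all cases $D'\ge L-\sqrt{2L\varepsilon}$.

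Let $Q_T(\cdot\mid x)$ be the law of $h(x)$ given $T$, and apply Lemma 2 to $F(T)=Q_T$. Then $D'=1-c_{m-r}$ and $D=\mathbb E(1-c_\Omega)\ge(1-\tau)D'$. This proves the first bound.

For the second, apply Lemma 2 to $F(T)=Q_T-P_T$. Since $\|F\|^2\le2$,
$$
\mathbb E\|V-\bar P\|^2\le \mathbb E\langle\varphi,Q_T-P_T\rangle+2\tau,\qquad\text{where }\varphi=F(T').
$$
The statistic $\varphi(h(x)\mid x)$ lies in $[-1,1]$. Its mean at a fresh input is $\mathbb E\langle\varphi,Q_T\rangle$. Its mean at $X_i$ is $\mathbb E\varphi(Y_i\mid X_i)=\mathbb E\langle\varphi,P_{T'}\rangle$. By Lemma 3 and Pinsker's inequality, these means differ by at most $\sqrt{2\varepsilon}$.

Pinsker's inequality also shows that relative entropy dominates the squared Euclidean distance between probability vectors. So $\mathbb E\|P_T-P_{T_0}\|^2\le\ell_{m-r}-\ell_m\le\varepsilon$, and the same holds for $T'$. By Cauchy–Schwarz, $\mathbb E\langle\varphi,P_{T'}-P_T\rangle\le2\sqrt{2\varepsilon}$. The two estimates sum to $3\sqrt{2\varepsilon}\le5\sqrt\varepsilon$. ∎

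*Proof of Corollary 1.* Here $\ell_j$ is constant and $\bar P=\theta$. Taking $r=\lfloor(1-p)m/2\rfloor$ gives $\mathbb E\|V-\theta\|^2\to0$. The claims follow from $L=1-\mathbb E\langle V,\theta\rangle$, $D=1-\mathbb E\|V\|^2$, and $0\le L_{\rm MV}-L^*\le\sqrt2\,\mathbb E\|V-\theta\|$. ∎

### A.3 Proof of Theorem 2

Adding $f$ modulo two to all labels and predictions, we may assume $f=0$. For $h$ trained on $Z_1,\dots,Z_m$, let
$$
G_j(x)=\mathbb P(h(x)=1\mid Z_1,\dots,Z_j).
$$
We abbreviate $G_j=G_j(X)$ and $V=V(1\mid X)$, with $X$ fresh. Let $G$ denote $G_j$ at an independent uniform index $j\in\{0,\dots,m-1\}$. All these variables have the same mean $a$, and
$$
L=\eta+(1-2\eta)a,\qquad D=2\,\mathbb E[V(1-V)],\qquad \eta\le L_{\rm MV}\le\eta+(1-2\eta)\,\mathbb P(V\ge\tfrac12). \tag{2}
$$

#### A.3.1 Lower bounds

The size of the learner constrains the $G_j$, while the DER and EIR depend on $V$. We treat these two links in turn.

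**Lemma 4.** *Every interpolating learner satisfies $b/m\ge\mathbb E\,C(G)$.*

*Proof.* By the chain rule, $b=I(M;T)=\sum_{j<m}I(M;Z_{j+1}\mid Z_1,\dots,Z_j)$. The $j$th term is the expected relative entropy of the law of $M$ after observing $Z_{j+1}=(x,y)$ from its law before. Afterwards, the event $h(x)=y$ is certain. Before, it has probability $G_j(x)$ if $y=1$, and $1-G_j(x)$ if $y=0$. By data processing, the relative entropy is at least the negative logarithm of this probability. Since $Z_{j+1}$ is independent of the earlier examples, averaging gives $\mathbb E\,C(G_j)$. ∎

**Lemma 5.** *For every $g\in[0,1]$,*
$$
\mathbb E(V-g)^2\le\frac mr\,\mathbb E(G-g)^2+\tau. \tag{3}
$$
*Let $v_j=\mathbb E[G_j(1-G_j)]$, and fix $q\in(p,1)$. There are $\alpha\ge0$ and $s\in[0,1]$, depending on the learner, such that*
$$
v_j\le\alpha(1-sj/m)\ \text{ for all } j,\qquad D\ge(2-o(1))\,\alpha(1-sq). \tag{4}
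$$

*Proof.* Apply Lemma 2 to $F(T)=\mathbb P(h(\cdot)=1\mid T)-g$. Then $c_j=\mathbb E(G_j-g)^2\le1$, so $\mathbb E(V-g)^2\le c_{m-r}+\tau$. Monotonicity gives $rc_{m-r}\le\sum_{j<m}c_j$, which proves (3).

Taking $g=0$ shows that $v_j=a-c_j$ is nonincreasing and concave, and that $D=2\,\mathbb Ev_\Omega$. Let $v$ be the piecewise linear function on $[0,1]$ with $v(j/m)=v_j$. A supporting line of $v$ at $q$ is nonincreasing, and is nonnegative at $1$. It therefore has the form $t\mapsto\alpha(1-st)$ with $s\in[0,1]$. Finally, $D\ge2\,\mathbb P(\Omega\le qm)\,v(q)$, and this probability tends to one. ∎

The last lemma solves the one-variable problem behind part (a).

**Lemma 6.** *Let $0<g<\eta$. If a random variable $G\in[0,1]$ satisfies $\mathbb E\,C(G)\le C(g)$, then $2\,\mathbb E[G(1-G)]\ge\mathrm{der}(g)\,\mathbb E L_G$.*

*Proof.* Put
$$
\nu=(1-2g)L_g-(1-2\eta)g(1-g)=\eta-g+(1-2\eta)g(1-g),
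$$
and $\beta=(\eta-g)/\nu\in(0,1)$. It suffices to show that
$$
\Phi(u)=C(u)-C(g)+\beta\left(\frac{2u(1-u)}{\mathrm{der}(g)}-L_u\right)
$$
is nonnegative on $(0,1)$. We have $\Phi(g)=0$, and $g(1-g)\Phi'(g)=g-\eta+\beta\nu=0$. For $u<1/2$,
$$
\frac{\Phi'(u)}{1-2u}=\frac{1-2\eta}{1-2u}\left(\frac1{1-u}-\beta\right)-\frac{\eta}{u(1-u)}+\frac{2\beta}{\mathrm{der}(g)}.
$$
The first term is a product of positive increasing functions, and the second is increasing. So $\Phi'$ changes sign only at $g$, from negative to positive, and $\Phi\ge0$ on $(0,1/2]$. For $u>1/2$,
$$
\Phi(u)-\Phi(1-u)=(1-2\eta)\left(\log\frac u{1-u}-\beta(2u-1)\right)\ge0 . \qquad ∎
$$

Now consider any interpolating sequence of rate $R$. If $g<g(R)$, then $C(g)>R$, so Lemma 4 gives $\mathbb E\,C(G)\le C(g)$ for all large $m$.

*Part (a).* Fix $g<g(R)$. By Lemma 6 and (4),
$$
\mathrm{der}(g)\,L\le\frac2m\sum_{j<m}v_j\le2\left(1+\frac1m\right)\alpha\left(1-\frac s2\right).
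$$
For $s\in[0,1]$ we have $1-sq\ge\min\{1,2(1-q)\}(1-s/2)$. The second part of (4) now gives $\liminf\mathrm{DER}\ge\min\{1,2(1-q)\}\,\mathrm{der}(g)$. Let $q\downarrow p$ and $g\uparrow g(R)$.

*Part (b).* Fix $g<g(R)$, and let $\kappa=-C'(g)=(\eta-g)/(g(1-g))$. Since $C''\ge1$,
$$
C(u)\ge C(g)-\kappa(u-g)+\tfrac12(u-g)^2 .
$$
Taking expectations gives $\mathbb E(G-g)^2\le2\kappa(a-g)$ for large $m$. Apply (3) with $r=\lfloor(1-m/n)m/2\rfloor$ to obtain
$$
a\ge g,\qquad \mathbb E(V-g)^2\le\lambda(a-g)+o(1),\qquad\text{where }\lambda=\frac{6\kappa}{1-p}. \tag{5}
$$
As $g\uparrow\eta$, we have $\lambda\to0$. Choose $R_0>H(\eta)$ so that $\lambda<(1-2\eta)^2/8$ for all $g\in[g(R_0),\eta]$. For $R\le R_0$, this inequality also holds when $g$ is slightly below $g(R)$.

Expanding (2) around $g$, and using $\mathrm{der}(g)\le1$ and $g\le\eta$,
$$
\begin{aligned}
D-\mathrm{der}(g)L&=\big[2(1-2g)-(1-2\eta)\,\mathrm{der}(g)\big](a-g)-2\,\mathbb E(V-g)^2\\
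&\ge(1-2\eta-2\lambda)(a-g)-o(1)\ \ge\ -o(1).
\end{aligned}
$$
By Chebyshev's inequality,
$$
\mathbb P(V\ge\tfrac12)\le\frac{4\,\mathbb E(V-g)^2}{(1-2\eta)^2}\le\frac{a-g}2+o(1).
$$
Since $1-\mathrm{eir}(g)=\eta/L_g\ge1/2$, it follows that
$$
(1-\mathrm{eir}(g))L-L_{\rm MV}\ge(1-2\eta)\left[\frac\eta{L_g}(a-g)-\mathbb P(V\ge\tfrac12)\right]\ge-o(1).
$$
Divide both conclusions by $L\ge\eta$, and let $g\uparrow g(R)$.

*Part (c).* We have
$$
C(u)=-\eta\log(u(1-u))-(1-2\eta)\log(1-u)\ge-\eta\log(u(1-u))+(1-2\eta)u .
$$
Lemma 4, Jensen's inequality and the bound $L-\eta\ge\eta\log(L/\eta)$ give
$$
\frac1m\sum_{j<m}\log v_j\ \ge\ \log\frac L\eta-\frac b{m\eta}.
$$
By (4), the left side is at most
$$
\log\alpha+\int_0^{1-1/m}\log(1-st)\,dt\le\log\alpha+\Lambda(s)+\frac{1+\log m}m .
$$
Hence $\alpha\ge(1-o(1))(L/\eta)e^{-R/\eta}e^{-\Lambda(s)}$. The second part of (4) gives $\liminf\mathrm{DER}\ge\gamma(q)(2/\eta)e^{-R/\eta}$. The function $\gamma$ is continuous, so we may let $q\downarrow p$.

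Jensen's inequality gives $\Lambda(s)\le\log(1-s/2)$, with equality at $s=0$. So $\gamma(p)=1$ for $p\le1/2$. The derivative of $(1-ps)e^{-\Lambda(s)}$ at $s=0$ is $1/2-p$, so $\gamma(p)<1$ for $p>1/2$.

#### A.3.2 Upper bounds

*Parts (a) and (b).* Apply Lemma 1 to the task that gives label $1$ probability $g$ everywhere. We call this learner the *random code of bias $g$*. It has $\Gamma=mC(g)$, and $V=g$ outside a set of mass at most $n2^{-m}$. For $g=g(R)$, its rate is $R$, and (2) shows that its DER and EIR tend to $\mathrm{der}(g)$ and $\mathrm{eir}(g)$.

*Part (c).* Fix $s\in(0,1)$ and $\alpha\in(0,1/2)$. Cut $[0,1)$ into $B=\lfloor\eta m/(s\alpha)\rfloor$ equal bins, and put $N=\lceil\alpha B\rceil\sim\eta m/s$. Call a bin *occupied* if it contains an example of the bag with label $1$. The learner has two stages.

1. The seed lists independent uniform sets of $N$ bins. The learner stores the index of the first set $A$ that contains all occupied bins. If more than $N$ bins are occupied, it records this and takes $A=[0,1)$.
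2. The learner fits the random code of bias $1-\alpha$ to the examples in $A$, with a separate seed and still at a resolution $k\ge m$. It predicts with this code on $A$, and predicts $0$ elsewhere.

This learner interpolates. We first bound its size. The number $N_1$ of labels equal to $1$ in the bag is $(\eta+o(1))m$ with high probability, so the exceptional case in stage 1 has probability $o(1)$. Otherwise, each listed set succeeds with probability at least $\prod_{0\le i<\min(N_1,N)}(N-i)/B$. The negative logarithm of this product is always at most $\log(B^N/N!)=O(m)$. By (1) and a Riemann sum, stage 1 has entropy at most
$$
\eta m\,[\log(1/\alpha)-\Lambda(s)]+o(m).
$$
Given the labels, $A$ is independent of the inputs labeled $0$. So it contains at most $(\alpha+o(1))m$ of them in expectation. By (1) again, stage 2 has entropy at most $m\psi(\alpha)+o(m)$, where $\psi(\alpha)=\log\frac1{1-\alpha}+\alpha\log\frac1\alpha$. The learner therefore has rate
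$$
R_\alpha=\eta\,[\log(1/\alpha)-\Lambda(s)]+\psi(\alpha).
$$

We next bound its disagreement. Since it predicts $1$ only on $A$, we have $\mathbb EV\le\alpha+o(1)$. Suppose that the bin of $x$ contains an example of $S$ with label $1$. That example enters the bag with probability $m/n$, and then $x\in A$. So $V(1\mid x)\ge(m/n)(1-\alpha)$ for all such $x$ outside a set of mass at most $n2^{-m}$. These bins have expected mass $1-(1-\eta/B)^n\to1-e^{-s\alpha/p}$. Hence
$$
\limsup\frac D2=\limsup\,(\mathbb EV-\mathbb EV^2)\le\alpha-p^2(1-\alpha)^2\big(1-e^{-s\alpha/p}\big)=\alpha\,(1-ps+O(\alpha)).
$$
Now $L\ge\eta$, and $\alpha=e^{-R_\alpha/\eta}e^{-\Lambda(s)}e^{\psi(\alpha)/\eta}$. As $\alpha\to0$, we have $\psi(\alpha)\to0$, and $R_\alpha$ tends to infinity continuously. Therefore
$$
\limsup_{R\to\infty}\frac{\mathrm{DER}_{\min}(R,p)}{(2/\eta)e^{-R/\eta}}\le(1-ps)e^{-\Lambda(s)}.
$$
Taking the infimum over $s\in(0,1)$ completes the proof of Theorem 2. ∎

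### A.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* By (2), the stated limits follow whenever $\mathbb E(V-g(R))^2\to0$.

Let $R\ge H(\eta)$. Inequality (5) holds for every $g<g(R)$, with no restriction on $R$. Letting $g\uparrow g(R)$ shows that $\liminf L\ge L_{g(R)}$. It also shows that $L\to L_{g(R)}$ forces $\mathbb E(V-g(R))^2\to0$. The random code of bias $g(R)$ is efficient.

Let $R<H(\eta)$, and let $\delta_m$ be the expected training error. Repeat the proof of Lemma 4 using the variational bound $\mathrm{KL}(P\|Q)\ge\mathbb E_P\log w-\log\mathbb E_Qw$, where $w=1-\delta$ if $h(x)=y$ and $w=\delta$ otherwise. This gives
$$
\frac bm\ge\delta_m\log\delta+(1-\delta_m)\log(1-\delta)+\mathbb E\,C\big(\delta+(1-2\delta)G\big).
$$
By Pinsker's inequality, $C(u)\ge H(\eta)+2(u-\eta)^2$. Since $\eta=\delta+(1-2\delta)g(R)$ and $R=H(\eta)-H(\delta)$,
$$
\frac bm-R+(\delta_m-\delta)\log\frac{1-\delta}\delta\ \ge\ 2(1-2\delta)^2\,\mathbb E(G-g(R))^2 .
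$$
So $\liminf\delta_m\ge\delta$. If $\delta_m\to\delta$, then $\mathbb E(V-g(R))^2\to0$ by (3), whose proof did not use interpolation.

For existence, the functions $h_{k,i}$ of Lemma 1 with bias $g(R)$ restrict to i.i.d. Bernoulli$(g(R))$ words on the bag. By Shannon's random coding theorem for a Bernoulli$(\eta)$ source [CT06, Sections 10.3.1 and 10.5], the best of $\lceil e^{mR'}\rceil$ such words has expected distortion at most $\delta+o(1)$, for each $R'>R$. Let $R'\downarrow R$ slowly.

Finally, $g(R)$ increases strictly to $\eta$ on $(0,H(\eta)]$ and decreases strictly afterwards, while $\mathrm{der}$ and $\mathrm{eir}$ increase strictly on $(0,\eta]$. ∎

*Proof of Corollary 2.* Lemma 4 and Pinsker's inequality give $\mathbb E(G-\eta)^2\le J/(2m)$. By (2), (3) and Chebyshev's inequality, every interpolating learner satisfies
$$
L_{\rm MV}-\eta\le\frac{2J/r+4\tau}{1-2\eta}.
$$
For uniform input bits, [MS23, Corollary 3.2] bounds the expected length of the shortest interpolating program by $|f|+mH(\eta)/\log2+O(\log m)$ bits. Entropy is at most expected prefix-free length, so $J=O(|f|+\log m)$. Take $r=\lfloor(1-p)m/2\rfloor$; the claim is trivial if this is zero. If $p>1/2$, each training example lies in more than half of the bags, so the vote fits it. ∎

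## B Pathological ensembles at the threshold

Theorem 1 assumes that the inputs are independent of the task. Without this assumption, a learner of asymptotically minimal size can have a DER near zero, and its vote can nearly double its error.

**Example 1 (Informative inputs).** Fix $t\in(0,1)$ and a small $\alpha>0$, and put $\beta=t\alpha$. The task consists of $\lfloor\alpha m\rfloor$ atoms drawn independently and uniformly from $[0,1)$. With probability $1-\beta$, an example is a uniformly chosen atom with label $0$. Otherwise it is a uniform point with label $1$.

A given atom is absent from the bag with limiting probability $\zeta=e^{-(1-\beta)/\alpha}$. So the bag holds $N_0\sim\alpha(1-\zeta)m$ distinct atoms and $N_1\sim\beta m$ other points. Put $g=\beta/(\alpha(1-\zeta)+\beta)$, which is below $1/2$ for small $\alpha$.

Condition on the seed, the labels, and which examples coincide. The distinct inputs are then i.i.d. uniform, so any fixed classifier fits them with probability at most
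$$
\max_u\,u^{N_1}(1-u)^{N_0}=\exp\left[-(N_0+N_1)\,H\!\left(\frac{N_1}{N_0+N_1}\right)\right].
$$
This also bounds the conditional probability of each value of $\sigma$. Every interpolating learner therefore has
$$
b\ge(\alpha(1-\zeta)+\beta)H(g)\,m-o(m).
$$
The random code of bias $g$, applied to the distinct examples, attains this size up to $o(m)$.

On test points with label $1$, this learner gives the correct label a vote share of $g<1/2$, outside a set of vanishing mass. So the vote errs there. On an atom, a member can err only if the atom is absent from its bag. In the limit,
$$
L=\beta(1-g)+O(\zeta),\qquad D=2\beta g(1-g)+O(\zeta),\qquad L_{\rm MV}=\beta+O(\zeta).
$$
As $\alpha\to0$, we have $\zeta/\beta\to0$ and $g\to t/(1+t)$. Hence $\mathrm{DER}\to2t/(1+t)$ and $\mathrm{EIR}\to-t$. Taking $t\to0$ sends the DER to zero, and taking $t\to1$ gives $L_{\rm MV}/L\to2$.
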